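# Separating Switch Count from Path Length in Online Convex Optimization with Indicator Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in which every change of decision costs a fixed amount. Mhaisen and Iosifidis recently obtained dynamic regret $\tilde O(\min\{\sqrt{(S_T+1)T},\,T^{2/3}(P_T+1)^{1/3}\})$ against comparators with $S_T$ switches and path length $P_T$. They asked whether the two branches can be merged into $\tilde O(\sqrt{T(1+P_T)})$, as they can under norm-based costs. We construct a high-dimensional convex set of constant diameter on which the two-branch rate is the minimax rate, up to powers of $\log T$, for every pair of budgets. On this set, a new algorithm has regret $\tilde O(\sqrt L)$ on every interval of length $L$, for all smooth convex losses and with no dependence on the dimension. Yet every algorithm suffers $\tilde\Omega(T^{2/3})$ against a comparator of path length at most one, even for affine losses. Optimal tracking of piecewise-constant comparators therefore gives no dimension-free route to a better path-length bound.

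## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t\in\mathcal X$ and then observes a convex loss $f_t$, for $t=1,\dots,T$. Dynamic regret compares its loss with that of a moving comparator $u_1,\dots,u_T$. The comparator's complexity is usually measured by its number of switches $S_T$ or by its path length $P_T$.

Without switching costs, the two measures lead to essentially the same problem. The minimax rates are $\sqrt{T(1+S_T)}$ and $\sqrt{T(1+P_T)}$ in every dimension [2], and recent reductions turn algorithms for the first problem into algorithms for the second [4, 5]. The rates are unchanged if the learner also pays $\|x_t-x_{t-1}\|$ [3].

Mhaisen and Iosifidis [1] studied a learner that instead pays the *indicator* cost $\mathbf 1\{x_t\ne x_{t-1}\}$. They proved a strongly adaptive guarantee and recovered the square-root rate in $S_T$, but obtained only $T^{2/3}P_T^{1/3}$ in path length. Their lower bound of that order applies to restarted perturbed-leader algorithms, and their own meta-learner beats it on the hard instances. It is thus natural to suspect that the second branch comes from a loose reduction.

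This leads to our question: *if a decision set admits square-root regret against switching comparators under indicator costs, must it admit a better rate than $T^{2/3}P_T^{1/3}$ against drifting ones?* We show that it need not.

### 1.1 Contributions

We work in the model of [1], with constants normalized to one.

**Assumption 1.** The losses are chosen obliviously. They are convex and twice differentiable, with $\|\nabla f_t\|\le1$ and $\nabla^2f_t\preceq \mathrm{Id}$ on $\mathcal X$. Norms without subscripts are Euclidean.

**Assumption 2.** Every switch costs $1$.

Other fixed Lipschitz, smoothness and switching constants $G,\beta,\lambda$ multiply our upper bounds by at most $\max\{G,\beta,\lambda\}$ and our lower bounds by at least $\min\{G,\lambda\}$, by rescaling the losses. Additive constants do not affect regret, so on our sets we may take the losses to have values in $[0,5]$.

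Define
$$\mathcal R^{\mathbf 1}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)+\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\},$$
$$S_T=\sum_{t=2}^T\mathbf 1\{u_t\ne u_{t-1}\},\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
The minimax regret for budgets $s$ and $p$ is
$$V_T(\mathcal X;s,p)=\inf_{\text{randomized learners}}\ \sup_{f_{1:T}}\ \sup_{u_{1:T}:\,S_T\le s,\ P_T\le p}\mathbb E\,\mathcal R^{\mathbf 1}_T .$$
The guarantee of [1], in its sharper form and up to factors depending on the dimension and on $\log T$, is
$$\rho_T(s,p)=\min\Big\{\sqrt{(s+1)T},\ \max\{\sqrt T,\ T^{2/3}p^{1/3}\}\Big\}.$$
Throughout, $\Lambda=2+\log_2T$, and $C$ denotes a universal constant that may change between occurrences.

**A set on which both branches are tight.** We construct convex sets $\mathcal X_N\subset\mathbb R^d$ with $4^N\le d\le 2\cdot4^N$, and a set $\mathcal X_\infty\subset\ell_2$. All have diameter between $2$ and $5$.

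**Theorem 1 (Minimax rate).** *For all $N\in\{1,2,\dots,\infty\}$, $T\le4^N$, $s\in\{0,\dots,T-1\}$ and $p\ge0$,*
$$\frac{\rho_T(s,p)}{6\Lambda^{5/2}}\ \le\ V_T(\mathcal X_N;s,p)\ \le\ C\Lambda^2\rho_T(s,p).$$
*The lower bound uses only affine losses. The upper bound holds for every $T$ and is attained by one algorithm that knows neither $s$ nor $p$.*

**Strongly adaptive regret without dimension factors.** On $\mathcal X_N$ our algorithm has regret $O(\Lambda^2\sqrt L)$, switching costs included, on every interval of length $L$ (Theorem 10). This needs a new base learner. The bound of [1] carries a factor $\sqrt d$ and is vacuous when $d\ge T$.

**A separation.** On the single set $\mathcal X_\infty$, the minimax rates for $1\le s,p<T$ are as follows, up to logarithms.

| Learner's switching cost | $S_T\le s$ | $P_T\le p$ |
|---|---|---|
| none, or norm-based [2, 3] | $\sqrt{Ts}$ | $\sqrt{Tp}$ |
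| indicator (Theorem 1) | $\sqrt{Ts}$ | $T^{2/3}p^{1/3}$ |

Hence no dimension-free reduction from static, switching or strongly adaptive regret can improve the path-length branch of [1] by more than logarithmic factors.

**Limitation.** The full separation uses a dimension that grows with $T$, and $d=O(T^{2/3})$ suffices when $p=1$. We do not exclude a bound $C(d)\sqrt{T(1+P_T)}$ in fixed dimension. We do show that on $\mathcal X_N$ it requires $C(d)=\tilde\Omega(d^{1/4})$ (Corollary 4), although the bound in $S_T$ needs no dimension factor there. We have not optimized the logarithms.

### 1.2 Overview of the approach

**The set.** A decision consists of a binary *counter* $w$, many *cells* $z_i$, and a height $h$. Each cell has an address. It is narrow when the counter matches that address and becomes wider as the mismatch grows.

**Lower bound.** The adversary visits the addresses in order and charges for mismatch. At each address it plays batches of a repeated random sign on the cells. These cells are too narrow for a reaction within a batch to repay a switch. The comparator sets the cells in hindsight and then only advances the counter, which takes a short path.

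**Upper bound.** For any fixed value of the counter, few cells are narrow. This gives the set a barrier with polylogarithmic range. We run mirror descent with this barrier and update only about $\sqrt T$ times. Rare updates create a large stability term when gradients within a block are correlated. We cancel that term with short random excursions that profit from the same correlations. The meta-learning architecture of [1] then gives strong adaptivity.

## 2 The decision set and the lower bound

**Setup.** The counter ranges over $W=\prod_{q=1}^N[0,2^{-q}]$. For each integer *level* $0\le n\le N$ and each *address* $b\in\{0,1\}^n$, there are $2^n$ cells. For a cell $i$ with level $n$ and address $b$, put
$$\epsilon_i=\frac{2^{-n}}{(n+2)^{3/2}},\qquad a_i(w)=2^{-n}+\sum_{q=1}^n|w_q-2^{-q}b_q| .$$
Each summand equals $w_q$ or $2^{-q}-w_q$, so $a_i$ is affine on $W$. For $x=(w,z,h)$ with $h\in\mathbb R$, define
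$$\Psi(x)=h^2+\sum_i\frac{(|z_i|-\epsilon_i)_+^2}{a_i(w)},\qquad Q(x)=h^2+\sum_i\frac{z_i^2}{a_i(w)} .$$
The decision set is
$$\mathcal X_N=\{x:\ w\in W,\ \Psi(x)\le1\}.$$
Its dimension is $d=N+1+(4^{N+1}-1)/3$. We take $N$ finite below and treat $N=\infty$ in Appendix D.

The first lemma makes precise that few cells are narrow at once.

**Lemma 2 (Harmonic bound).** *For every $w\in W$, each cell of level $n$ satisfies $2^{-n}\le a_i(w)\le1$, and*
$$\sum_i\frac{\epsilon_i^2}{a_i(w)}\le1. \tag{1}$$
*The set $\mathcal X_N$ is closed and convex, its diameter lies in $[2,5]$, and $Q\le4$ on it.*

The next theorem shows that comparator switches of average length about $2^{-n}$ can hurt as much as switches across the whole set.

**Theorem 3 (Tracking lower bound).** *Let $0\le n\le N$ and $k\ge1$ be integers with $k4^n\le T$. For every randomized learner on $\mathcal X_N$, there are affine losses satisfying Assumption 1 and a comparator with*
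$$S_T\le k-1,\qquad P_T\le(n+1)(k-1)2^{-n},\qquad \mathbb E\,\mathcal R_T^{\mathbf 1}\ge\frac{\sqrt{kT}}{4(n+2)^2}.$$

Taking $4^n\approx T/k$ gives $P_T\approx k^{3/2}/\sqrt T$, and thus regret about $T^{2/3}P_T^{1/3}$. Appendix A proves the theorem and carries out this tuning. Taking instead $n=N$ and $k=\lceil2^N/(N+1)\rceil$ gives a statement for long horizons.

**Corollary 4 (Fixed dimension).** *For every $T\ge8^N$,*
$$V_T(\mathcal X_N;T-1,1)\ge\frac{2^{N/2}\sqrt T}{4(N+2)^{5/2}}=\Omega\Big(\frac{d^{1/4}\sqrt T}{\log^{5/2}d}\Big).$$

## 3 The base learner

**Setup.** Fix a horizon $H=2^m$ with $m\ge1$, and let $m'=\min\{m,N\}$. The base learner freezes the fine counter coordinates and plays in
$$\mathcal Y=\{x\in\mathcal X_N:\ w_q=2^{-q-1}\text{ for all }q>m'\}.$$
All directions and gradients are taken in the linear space parallel to $\mathcal Y$. The relative interior $\mathcal Y^\circ$ is given by $0<w_q<2^{-q}$ and $\Psi<1$. On it, define the convex barrier
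$$\Phi(x)=27\Big(Q(x)-\ln(1-\Psi(x))-\sum_{q\le m'}\ln\big(4^{q+1}w_q(2^{-q}-w_q)\big)\Big).$$
It is nonnegative and vanishes at the center $x_\circ=((2^{-q-1})_q,0,0)$. Its Bregman divergence is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$.

**Local norms.** Fix $y=(w,z,h)\in\mathcal Y^\circ$ and a direction $v=(\dot w,\dot z,\dot h)$. Write $a_i=a_i(w)$, $r_i=\langle\nabla a_i,\dot w\rangle/a_i$ and $\mu_q=\min\{w_q,2^{-q}-w_q\}$. Set
$$\alpha^2=\sum_{q\le m'}\frac{\dot w_q^2}{\mu_q^2},\qquad \delta^2=\dot h^2+\sum_i\frac{(\dot z_i-r_iz_i)^2}{a_i},\qquad \tau=\frac{\langle\nabla\Psi(y),v\rangle}{1-\Psi(y)},$$
with $\alpha,\delta\ge0$, and define
$$\|v\|_y^2=9(\alpha^2+\delta^2+\tau^2).$$
This is a quadratic form $\langle v,A_yv\rangle$. Part (a) below shows that $A_y\succeq\mathrm{Id}$. We write $\|g\|_{y,*}^2=\langle g,A_y^{-1}g\rangle$ for the dual norm.

**Lemma 5 (Local geometry).** *For all $x,y\in\mathcal Y^\circ$ and all directions $v$:*

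- *(a) $\|v\|\le\|v\|_y$.*
- *(b) If $\|v\|_y\le1$, then $\operatorname{dist}(y+v,\mathcal Y)\le\frac12\|v\|_y^2$.*
- *(c) $D_\Phi(x,y)\ge\min\{\|x-y\|_y^2,\ \|x-y\|_y\}$.*

The unit ball of $\|\cdot\|_y$ need not fit inside the set. Part (b) shows that it leaves the set only to second order, so projecting back costs no more than the curvature of the loss does.

**Lemma 6 (Range of the barrier).** *Every $u\in\mathcal X_N$ is within distance $7/\sqrt H$ of some $u'\in\mathcal Y^\circ$ with $\Phi(u')\le162m^2$.*

**The algorithm.** Let $B=2^J$ be the smallest power of two that is at least $\max\{2,\sqrt H/m\}$. Then $1\le J\le m$ and $\sqrt H/m\le B\le3\sqrt H/m$. Put
$$\eta=\frac1{3JB},\qquad \gamma=1+\frac1J,\qquad \pi_j=2^{j-J}\gamma^{-j-1}\quad(0\le j<J).$$
Note that $\sum_j\pi_j<1$.

> **Algorithm 1: Barrier descent with dyadic excursions**
>
> Start with the anchor $y=x_\circ$. For each consecutive block $\mathcal B$ of $B$ rounds, write $g_t=\nabla f_t(y)$ and $g_I=\sum_{t\in I}g_t$, and do the following.
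>
> 1. Draw scale $j$ with probability $\pi_j$. With the remaining probability, play $y$ throughout the block and go to step 3.
> 2. Split the block into consecutive pairs $(I,I')$ of intervals of length $2^j$. Play $y$ on $I$. On $I'$, play the Euclidean projection of $y+v_I$ onto $\mathcal Y$, where $v_I=-\frac{2^{-j}}{2J}A_y^{-1}g_I$.
> 3. Replace $y$ by $y^+=\arg\min_{x\in\mathcal Y^\circ}\{\eta\langle g_{\mathcal B},x\rangle+D_\Phi(x,y)\}$.

The anchors depend only on the losses and not on the random scales. The next lemma is the central step: the excursions earn back the stability term of mirror descent with only $O(J)$ expected switches.

**Lemma 7 (Gain on a block).** *Let $\mathcal B$ have anchor $y$, and let $Z$ count the switches in $\mathcal B$, charging one for its first round. Then*
$$\mathbb E\Big[\sum_{t\in\mathcal B}f_t(x_t)+Z\Big]\le\sum_{t\in\mathcal B}f_t(y)-\frac\eta4\|g_{\mathcal B}\|_{y,*}^2+J+2.$$

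**Theorem 8 (Static regret).** *For every $u\in\mathcal X_N$, Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_{t=1}^H\big(f_t(x_t)-f_t(u)\big)+1+\sum_{t=2}^H\mathbf 1\{x_t\ne x_{t-1}\}\Big]\le Cm^2\sqrt H.$$

The proofs are in Appendix B.

## 4 Meta-learning and regret guarantees

We follow the architecture of [1] and use the same master.

**Lemma 9 (Daniely and Mansour [6, Thm. 2.1]).** *Consider $K$ experts, a known horizon $T$, oblivious losses $l_t\in[0,1]^K$ and a switching cost $D\ge0$. There is a randomized algorithm whose choices $i_t$ satisfy, on every interval $I\subseteq[T]$,*
$$\mathbb E\Big[\sum_{t\in I}l_t(i_t)+D\sum_{t\in I,\ t>\min I}\mathbf 1\{i_t\ne i_{t-1}\}\Big]\le\min_i\sum_{t\in I}l_t(i)+C\sqrt{(D+1)|I|\log(KT)}.$$

For each power of two $H\le T$, expert $H$ restarts Algorithm 1 every $H$ rounds and proposes $x_t^{(H)}$. Expert $1$ always proposes $x_\circ$. We score the experts by their realized costs
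$$\ell_t^{(H)}=f_t(x_t^{(H)})+\mathbf 1\{x_t^{(H)}\ne x_{t-1}^{(H)}\}\in[0,6],$$
where indicators at $t=1$ are zero. The master runs Lemma 9 on $\ell_t/6$ with $D=1/6$, selects $H_t$, and plays $x_t=x_t^{(H_t)}$.

**Theorem 10 (Strongly adaptive regret).** *For every $N$, every $T$, every interval $I\subseteq[T]$ and every $u\in\mathcal X_N$,*
$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(u)+\mathbf 1\{x_t\ne x_{t-1}\}\big)\le C\Lambda^2\sqrt{|I|}.$$

**Corollary 11 (Both branches).** *For every comparator sequence, $\mathbb E\,\mathcal R_T^{\mathbf 1}\le C\Lambda^2\rho_T(S_T,P_T)$.*

Both are proved in Appendix C. Corollary 11 is the upper bound of Theorem 1.

## 5 Related work

**Lazy OCO.** Against a fixed comparator and with $S$ expected switches, Sherman and Koren [7] obtain regret $O(\sqrt T+dT/S)$ and prove a lower bound of $\Omega(T/S)$. Agarwal et al. [8] improve the upper bound to $\tilde O(\sqrt T+\sqrt d\,T/S)$. With unit switching costs this is $\tilde O(d^{1/4}\sqrt T)$, which is already $T^{2/3}$ at $d=T^{2/3}$ and so cannot give our separation. Chen et al. [9] prove the rate $\Theta(T/\sqrt S)$ against adaptive adversaries, whereas our adversary is oblivious. Repeating a random loss over a batch is a standard device in lower bounds for lazy learning [7, 10, 11]. What is new here is the counter, which makes the batches hard only when the comparator may drift.

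**Moving comparators.** The closest work is [1], from which we take the model, the target rate and the meta-learning architecture. Dyadic interval covers are from [15], and the passage from interval regret to $T^{2/3}P_T^{1/3}$ is known [16]. Without switching costs, Wang, Zhao and Zhou [5] exhibit a decision sequence with optimal interval regret and dynamic regret $\Omega(T^{3/5}P_T^{2/5})$. They, and Wang et al. [4], also show that running an adaptive learner on a larger ball restores the square-root rate. Our separation is between minimax values, so no change of algorithm removes it.

**Techniques.** Barrier regularization with local norms follows Abernethy, Hazan and Rakhlin [12]. Drawing a random dyadic scale, predicting an interval from its left sibling, and telescoping second moments across scales is an idea from selective prediction, due to Drucker [13] and developed by Qiao and Valiant [14]. We use geometric scale probabilities to keep switches rare, and we use the resulting gain to cancel the stability term.

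# Appendix

Appendix A treats the set and the lower bounds, Appendix B the base learner, Appendix C the meta-learner, and Appendix D the infinite-dimensional case.

## A The decision set and lower bounds

### A.1 Proof of Lemma 2

The bounds on $a_i$ follow from $\sum_{q\le n}2^{-q}=1-2^{-n}$.

The left side of (1) is convex in $w$, so it suffices to consider a vertex $w_q=2^{-q}b'_q$ of $W$. There, a cell with address $b\in\{0,1\}^n$ has
$$2^na_i(w)=1+\sum_{q\le n}2^{n-q}|b_q-b'_q|.$$
As $b$ varies, this takes each value in $\{1,\dots,2^n\}$ exactly once. Each address has $2^n$ cells, so level $n$ contributes
$$2^n\cdot\frac{4^{-n}}{(n+2)^3}\cdot2^n\sum_{l=1}^{2^n}\frac1l\le\frac{n+1}{(n+2)^3}\le\frac1{(n+2)^2}.$$
Summing over $n\ge0$ proves (1).

The function $(\zeta,a)\mapsto\zeta^2/a$ is jointly convex for $a>0$, and
$$\frac{(|z_i|-\epsilon_i)_+^2}{a}=\min_{|c_i|\le\epsilon_i}\frac{(z_i-c_i)^2}{a}. \tag{2}$$
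Hence $Q$ and $\Psi$ are convex. Both are continuously differentiable, and $\mathcal X_N$ is closed and convex. The minimizer $c_i$ in (2) is $z_i$ clipped to $[-\epsilon_i,\epsilon_i]$. We call $z=c+\xi$ the *clipped decomposition* of $z$.

The triangle inequality in the weighted norm and (1) give $\sqrt Q\le\sqrt\Psi+1\le2$ on $\mathcal X_N$. Since $a_i\le1$, we get $\|(z,h)\|\le2$. As $W$ has diameter at most $1$, the diameter of $\mathcal X_N$ is at most $5$. It is at least $2$ because $(w,0,\pm1)\in\mathcal X_N$. ∎

### A.2 Proof of Theorem 3

**Step 1: The losses.** Let $\theta=(2(n+2))^{-1/2}\le\frac12$. For a cell $i$ of level $n$ and a sign $\sigma$, define
$$f_{i,\sigma}(x)=\theta\big(a_i(w)-2^{-n}+1-h+\sigma z_i\big).$$
This is affine, with gradient norm $\theta\sqrt{n+2}\le1$.

Let $M=\lfloor T/(k4^n)\rfloor$, so that $M\ge T/(2k4^n)$. There are $k$ *epochs*, indexed by $e=0,\dots,k-1$. The address of epoch $e$ is the $n$-bit expansion of $e\bmod2^n$, most significant bit first.

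In an epoch, each of the $2^n$ cells with that address receives $M$ *batches*, in a fixed order. A batch for cell $i$ draws an independent uniform sign $\sigma$ and repeats $f_{i,\sigma}$ for $2^n$ rounds. This uses $kM4^n\le T$ rounds. Any remaining losses are zero.

**Step 2: The learner's expected cost is nonnegative.** Fix $x\in\mathcal X_N$ and a cell $i$ of level $n$. From $\Psi(x)\le1$,
$$(|z_i|-\epsilon_i)_+\le\sqrt{a_i(1-h^2)}\le\sqrt{2a_i(1-h)}\le\frac{a_i}2+1-h.$$
Since $\epsilon_i\le2^{-n-1}$, $a_i\ge2^{-n}$ and $h\le1$, it follows that
$$(|z_i|-2^{-n})_+\le a_i-2^{-n}+1-h.$$
Let $\bar z_i(x)$ be $z_i$ clipped to $[-2^{-n},2^{-n}]$. The last display gives
$$f_{i,\sigma}(x)\ge\theta\sigma\bar z_i(x)\ge-\theta2^{-n}. \tag{3}$$

Consider a batch starting at round $t_0$. Count its losses and the switches in it after $t_0$. We claim this cost is at least $2^n\theta\sigma\bar z_i(x_{t_0})$.

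If there is no such switch, the claim follows from the first inequality of (3). Otherwise the cost is at least $1-\theta\ge\theta\ge2^n\theta\sigma\bar z_i(x_{t_0})$, by the second.

The decision $x_{t_0}$ is independent of $\sigma$. Thus every batch has nonnegative expected cost, and so does the whole run.

**Step 3: The comparator's loss.** Group the epochs into consecutive *sweeps* of $2^n$ epochs, the last possibly incomplete. A cell is used in at most one epoch of each sweep. The comparator is defined as follows.

- It always has $h=1$.
- In an epoch with address $b$, it has $w_q=2^{-q}b_q$ for $q\le n$ and $w_q=0$ for $q>n$.
- Throughout a sweep, it has $z_i=-\epsilon_i\operatorname{sign}(Y_i)$, where $Y_i$ is the sum of the signs of cell $i$ in that sweep. Unused cells are zero.
- It stays fixed after the last epoch.

These points have $\Psi=1$, so they are feasible. On a batch for cell $i$ we have $a_i=2^{-n}$, so the comparator's loss per round is $\theta\sigma z_i$.

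A sum $Y$ of $M$ independent signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{M/3}$, by Hölder's inequality. There are $k2^n$ pairs consisting of an epoch and one of its cells. The comparator's expected loss is therefore at most
$$-k2^n\cdot\frac{\theta}{(n+2)^{3/2}}\sqrt{\frac M3}\le-\frac{\sqrt{kT}}{\sqrt{12}\,(n+2)^2}.$$

**Step 4: The comparator's movement.** It moves only between epochs, so $S_T\le k-1$.

Bit $q$ flips $\lfloor(k-1)/2^{n-q}\rfloor$ times, and each flip has length $2^{-q}$. The counter thus travels at most $n(k-1)2^{-n}$.

The vector $z$ changes at most $(k-1)2^{-n}$ times. It is supported on the $4^n$ cells of level $n$, so each change has length at most $2(n+2)^{-3/2}\le1$. Hence $P_T\le(n+1)(k-1)2^{-n}$.

Both bounds hold for all signs. By Steps 2 and 3, some fixed choice of signs gives the claimed expected regret. ∎

### A.3 The lower bound in Theorem 1

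Put
$$\kappa=\frac{\rho_T(s,p)^2}T=\min\big\{s+1,\ \max\{1,T^{1/3}p^{2/3}\}\big\},\qquad k=\Big\lceil\frac\kappa{2\Lambda}\Big\rceil .$$
Then $k\le\kappa$. This is clear if $k=1$, and otherwise $k\le2(k-1)<\kappa/\Lambda$. In particular, $k\le s+1\le T$.

Let $n=\lfloor\log_4(T/k)\rfloor$. Then $k4^n\le T$, $n\le N$, $n+2\le\Lambda$ and $2^{-n}\le2\sqrt{k/T}$. The comparator of Theorem 3 has $S_T\le s$.

If $k=1$, it has $P_T=0$. If $k\ge2$, then $1<\kappa\le T^{1/3}p^{2/3}$, and
$$P_T\le\Lambda\cdot\frac\kappa{2\Lambda}\cdot2\sqrt{\frac\kappa T}=\frac{\kappa^{3/2}}{\sqrt T}\le p.$$
In both cases the expected regret is at least $\sqrt{kT}/(4\Lambda^2)\ge\rho_T(s,p)/(6\Lambda^{5/2})$. ∎

## B Proofs for the base learner

### B.1 Proof of Lemma 5

We use two facts. First, $|\dot w_q|\le\alpha\mu_q$ and $\mu_q\le|w_q-2^{-q}b_q|$ for either value of $b_q$. Summing over $q$ gives
$$|r_i|\le\alpha\quad\text{for every cell }i. \tag{4}$$
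Second, for $a>0$ and $r>-1$, direct expansion gives
$$\frac{(\zeta+\dot\zeta)^2}{a(1+r)}-\frac{\zeta^2}a-\frac{2\zeta\dot\zeta-r\zeta^2}a=\frac{(\dot\zeta-r\zeta)^2}{a(1+r)}. \tag{5}$$
The left side is the Bregman divergence of $\zeta^2/a$ for the increment $(\dot\zeta,ra)$.

**Part (a).** Since $\mu_q\le1/4$, we have $\|\dot w\|\le\alpha/4$. By $a_i\le1$, (4) and Lemma 2,
$$\|(\dot z,\dot h)\|\le\Big(\dot h^2+\sum_i\frac{\dot z_i^2}{a_i}\Big)^{1/2}\le\delta+\alpha\sqrt{Q(y)}\le\delta+2\alpha.$$
Therefore $\|v\|\le\delta+\frac94\alpha\le3\sqrt{\alpha^2+\delta^2}\le\|v\|_y$.

**Part (b).** Here $\alpha,|\tau|\le1/3$. Thus $w+\dot w\in W$ and $1+r_i\in[\frac23,\frac43]$.

Let $z=c+\xi$ be the clipped decomposition. By (2), the function $(w',z',h')\mapsto h'^2+\sum_i(z'_i-c_i)^2/a_i(w')$ dominates $\Psi$ and equals it at $y$. The two therefore have the same gradient at $y$. Applying (5) with $\zeta=z_i-c_i$ gives
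$$\Psi(y+v)\le\Psi(y)+\tau(1-\Psi(y))+\dot h^2+\sum_i\frac{(\dot z_i-r_iz_i+r_ic_i)^2}{a_i(1+r_i)}.$$
The first two terms sum to at most $1$. By (4) and (1), the rest is at most
$$3\delta^2+3\alpha^2\sum_i\frac{\epsilon_i^2}{a_i}\le3(\delta^2+\alpha^2)\le\|v\|_y^2 .$$

If $\Psi(y+v)\le1$, then $y+v\in\mathcal Y$ and we are done. Otherwise let $\Psi(y+v)=\varrho^2$ with $\varrho>1$, and write $y+v=(w',c'+\xi',h')$ using the clipped decomposition.

The point $(w',c'+\xi'/\varrho,h'/\varrho)$ lies in $\mathcal Y$. Since $a_i(w')\le1$, we have $\|(\xi',h')\|\le\varrho$. The distance from this point to $y+v$ is thus at most
$$\varrho-1\le\tfrac12(\varrho^2-1)\le\tfrac12\|v\|_y^2.$$

**Part (c).** Let $v=x-y$, and suppose first that $\|v\|_y\le1$. The function $\omega(r)=-\ln(1-r)-r$ satisfies $\omega(r)\ge r^2/3$ for $|r|\le1/3$. We bound the divergences of the three parts of $\Phi/27$.

- By (5) and $1+r_i\le4/3$, the function $Q$ contributes at least $\frac34\delta^2$.
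- Convexity of $\Psi$ gives $1-\Psi(x)\le(1-\Psi(y))(1-\tau)$. So $-\ln(1-\Psi)$ contributes at least $\omega(\tau)\ge\tau^2/3$.
- For counter coordinate $q$, the logarithm of the distance to the endpoint nearer to $w_q$ contributes $\omega(\pm\dot w_q/\mu_q)$. The other logarithm contributes a nonnegative amount. The total is at least $\alpha^2/3$.

Hence $D_\Phi(x,y)\ge9(\alpha^2+\delta^2+\tau^2)=\|v\|_y^2$.

If $\|v\|_y>1$, convexity of $D_\Phi(\cdot,y)$ and $D_\Phi(y,y)=0$ give
$$D_\Phi(x,y)\ge\|v\|_y\,D_\Phi\big(y+v/\|v\|_y,\ y\big)\ge\|v\|_y.\qquad∎$$

### B.2 Proof of Lemma 6

Write $u=(w,c+\xi,h)$ using the clipped decomposition. Obtain $\tilde w$ from $w$ by setting each coordinate $q>m'$ to $2^{-q-1}$. Then $\|w-\tilde w\|_1\le1/H$, so $|a_i(w)-a_i(\tilde w)|\le1/H$ for every $i$.

Let $\tilde z_i=c_i+\xi_i\sqrt{a_i(\tilde w)/a_i(w)}$ and $\tilde u=(\tilde w,\tilde z,h)$. By (2), $\Psi(\tilde u)\le\Psi(u)$, so $\tilde u\in\mathcal Y$. Moreover,
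$$\|\tilde z-(c+\xi)\|^2=\sum_i\frac{\xi_i^2}{a_i(w)}\Big(\sqrt{a_i(\tilde w)}-\sqrt{a_i(w)}\Big)^2\le\frac1H.$$

Set $u'=(1-1/H)\tilde u+x_\circ/H$. Then $\|u-u'\|\le1/H+1/\sqrt H+5/H\le7/\sqrt H$.

The argument of each logarithm in $\Phi$ is concave, nonnegative on $\mathcal Y$, and equal to $1$ at $x_\circ$. It is therefore at least $1/H$ at $u'$. Thus $u'\in\mathcal Y^\circ$ and
$$\Phi(u')\le27\big(4+(m+1)\ln H\big)\le162m^2.\qquad∎$$

### B.3 Proof of Lemma 7

Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product given by $A_y^{-1}$. By Lemma 5(a), $\|g_t\|_*\le\|g_t\|\le1$. Hence $\|v_I\|_y\le1/(2J)\le1$.

**One excursion.** Let $x$ be the projection of $y+v_I$ onto $\mathcal Y$. Nonexpansiveness and Lemma 5(a) give $\|x-y\|\le\|v_I\|_y$. Lemma 5(b) gives $\|x-y-v_I\|\le\frac12\|v_I\|_y^2$. By smoothness,
$$f_t(x)-f_t(y)\le\langle g_t,x-y\rangle+\tfrac12\|x-y\|^2\le\langle g_t,v_I\rangle+\|v_I\|_y^2.$$
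Summing over the $2^j$ rounds of $I'$ gives
$$\sum_{t\in I'}\big(f_t(x)-f_t(y)\big)\le\frac{2^{-j}}{4J}\Big(\frac1J\|g_I\|_*^2-2\langle g_I,g_{I'}\rangle_*\Big).$$

**One scale.** For $0\le j\le J$, let $E_j$ be the sum of $\|g_I\|_*^2$ over the partition of $\mathcal B$ into consecutive intervals of length $2^j$. Over the pairs at scale $j$,
$$\sum_{(I,I')}2\langle g_I,g_{I'}\rangle_*=E_{j+1}-E_j,\qquad\sum_{(I,I')}\|g_I\|_*^2\le E_j .$$
So if scale $j$ is drawn,
$$\sum_{t\in\mathcal B}\big(f_t(x_t)-f_t(y)\big)\le\frac{2^{-j}}{4J}(\gamma E_j-E_{j+1}).$$

**Averaging over scales.** After multiplication by $\pi_j$, these bounds telescope:
$$\mathbb E\sum_{t\in\mathcal B}\big(f_t(x_t)-f_t(y)\big)\le\frac1{4JB}\sum_{j=0}^{J-1}\big(\gamma^{-j}E_j-\gamma^{-j-1}E_{j+1}\big)=\frac{E_0-\gamma^{-J}E_J}{4JB}.$$
We have $E_0\le B$, $E_J=\|g_{\mathcal B}\|_*^2$ and $\gamma^J\le3$. The right side is therefore at most $1-\frac\eta4\|g_{\mathcal B}\|_*^2$.

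Finally, scale $j$ makes fewer than $2^{J-j}$ switches after the first round. Thus $\mathbb EZ\le1+\sum_j\pi_j2^{J-j}\le1+J$. ∎

### B.4 Proof of Theorem 8

Take $u'$ from Lemma 6. Since $\Phi$ diverges at the relative boundary of $\mathcal Y$, the minimizer $y^+$ exists in $\mathcal Y^\circ$. It satisfies $\eta g_{\mathcal B}+\nabla\Phi(y^+)-\nabla\Phi(y)=0$. The three-point identity gives
$$\eta\langle g_{\mathcal B},y-u'\rangle=D_\Phi(u',y)-D_\Phi(u',y^+)+\big[\eta\langle g_{\mathcal B},y-y^+\rangle-D_\Phi(y^+,y)\big].$$

Put $\chi=\eta\|g_{\mathcal B}\|_{y,*}$, so that $\chi\le\eta B\le1$. By Lemma 5(c), the bracket is at most
$$\sup_{r\ge0}\big(\chi r-\min\{r^2,r\}\big)\le\chi^2/4.$$
Convexity of the losses now gives
$$\sum_{t\in\mathcal B}\big(f_t(y)-f_t(u')\big)\le\frac{D_\Phi(u',y)-D_\Phi(u',y^+)}\eta+\frac\eta4\|g_{\mathcal B}\|_{y,*}^2 .$$

Adding Lemma 7 cancels the last term. Sum over the $H/B$ blocks, and use $D_\Phi(u',x_\circ)=\Phi(u')$, which holds because $x_\circ$ minimizes $\Phi$ with value zero. Replacing $u'$ by $u$ costs at most $7\sqrt H$. The total is at most
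$$3JB\cdot162m^2+(J+2)\frac HB+7\sqrt H\le Cm^2\sqrt H,$$
since $J\le m$ and $\sqrt H/m\le B\le3\sqrt H/m$. ∎

## C Proofs for the meta-learner

### C.1 Proof of Theorem 10

The played point changes only if the master changes expert or the selected expert changes its proposal. Hence, for every interval $I$,
$$\sum_{t\in I}\big(f_t(x_t)+\mathbf 1\{x_t\ne x_{t-1}\}\big)\le1+\sum_{t\in I}\ell_t^{(H_t)}+\sum_{t\in I,\ t>\min I}\mathbf 1\{H_t\ne H_{t-1}\}.$$
The experts do not depend on the master. Conditional on their randomness, the sequence $\ell_t$ is oblivious, so Lemma 9 applies.

Suppose $I=\{lH+1,\dots,(l+1)H\}\subseteq[T]$ is a dyadic interval. Expert $H$ makes one complete run on $I$. Theorem 8 bounds $\mathbb E\sum_{t\in I}(\ell_t^{(H)}-f_t(u))$ by $C\Lambda^2\sqrt H$, and this bound is trivial for $H=1$. Lemma 9 adds at most $C\sqrt{H\Lambda}$. This proves the theorem for dyadic intervals.

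A general interval $I$ is partitioned by its maximal dyadic subintervals, of which at most two have any given length. The square roots of their lengths sum to at most $2\sqrt{|I|}/(1-2^{-1/2})\le7\sqrt{|I|}$. Summing the dyadic bounds completes the proof. ∎

### C.2 Proof of Corollary 11

Apply Theorem 10 on the $S_T+1$ segments where the comparator is constant. Cauchy–Schwarz gives
$$\mathbb E\,\mathcal R_T^{\mathbf 1}\le C\Lambda^2\sqrt{(S_T+1)T}.$$
This proves the corollary if $P_T=0$ or $P_T>T$.

Otherwise let $L=\lceil\min\{T,(T/P_T)^{2/3}\}\rceil$. Split $[T]$ into at most $2T/L$ intervals of length at most $L$, and freeze the comparator at its first value on each. Since the losses are $1$-Lipschitz, this changes its total loss by at most $LP_T\le2T^{2/3}P_T^{1/3}$. Theorem 10 then gives
$$\mathbb E\,\mathcal R_T^{\mathbf 1}\le\frac{C\Lambda^2T}{\sqrt L}+LP_T\le C\Lambda^2\max\{\sqrt T,\ T^{2/3}P_T^{1/3}\}.$$
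Both bounds hold for the same algorithm. ∎

## D Infinite dimension

For $N=\infty$, use the same definitions in $\ell_2$. Inequality (1) holds for every partial sum and hence for the series. On $\{w\in W\}$, the function $\Psi$ is a supremum of continuous convex partial sums. So $\mathcal X_\infty$ is closed and convex, and the rest of Lemma 2 is unchanged. Theorem 3 uses a single finite level, so its proof is also unchanged.

On the slice $\mathcal Y$, only $m$ counter coordinates vary, and $a_i\ge2^{-m-1}$ for every cell. This is immediate for levels $n\le m$. For $n>m$ it follows from
$$a_i\ge2^{-n}+\sum_{m<q\le n}2^{-q-1}\ge2^{-m-1}.$$
Consequently $\Psi$ and $Q$ are continuous on $\mathcal Y$ and continuously differentiable on $\mathcal Y^\circ$, and $A_y$ is a bounded operator with $A_y\succeq\mathrm{Id}$.

The mirror-descent objective has closed, bounded and convex sublevel sets. These are weakly compact, so its minimum is attained in $\mathcal Y^\circ$. No other step uses finite dimension, and no constant depends on $N$. Theorem 1 therefore holds on $\mathcal X_\infty$ for every $T$. ∎
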